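# Minimax Estimation of Treatment Effects in Large Clusters of Exchangeable Units with Private Traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies with partial interference, the covariates of any member of a cluster can confound the exposure of any other. Exchangeability within $m$ types reduces neighbors' treatments to a few counts, but the propensity and outcome models remain functions of the covariates of all $n$ units. We study how many clusters are needed to adjust for these covariates nonparametrically. We assume bounded outcomes, unconfoundedness and overlap. We also assume that the $d$-dimensional covariates act on treatments, or on outcomes, only through noisy private traits whose laws have smoothness $s>d/2$. The traits may interact through any mechanism that is symmetric within types, including discontinuous contagion. For nondegenerate covariates, the logarithm of the number of clusters needed for a nearly parametric rate is, up to constant factors, $m+\Lambda+\log(1/\underline p)$. Here $\Lambda$ is a metric entropy of homophily and $\underline p$ is the overlap bound. Cluster size plays no other role. One doubly robust estimator attains the upper bound without knowing $\Lambda$. Our results are statistical and do not bound its running time.

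*Keywords:* Exchangeability, Homophily, Contagion, Spillover Effects, Curse of Dimensionality, Minimax Estimation

## 1 Introduction

Estimating a treatment effect from observational data usually means adjusting for the covariates of the treated unit. When units interact, this is not enough. A neighbor's covariates affect the neighbor's treatment, and may also affect everyone else's treatments and outcomes. Under *partial interference* (Sobel, 2006; Hudgens and Halloran, 2008), where interactions stay within clusters of $n$ units with $d$ covariates each, the confounder has dimension $nd$.

Qu, Xiong, Liu and Imbens (2021) proposed *conditional exchangeability* to make this setting manageable. Units are divided into $m$ types, and neighbors of the same type are interchangeable. For treatments the gain is clear, since the treatment vector collapses to counts. Qu et al. also impose permutation invariance on the way *covariates* enter the propensity and outcome models, and here the gain is unclear. A symmetric function of $n$ covariate vectors still has $nd$ arguments. Over ordinary smoothness classes, estimation at the parametric rate is impossible once $n$ is large (Remark 1). Practitioners therefore adjust for a few summaries, such as neighbors' means, and assume that nothing else matters.

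In this paper, we show that exchangeability does remove this curse of dimensionality when covariates act through *noisy private traits*, such as latent utilities or adoption thresholds. We require the law of one unit's trait to be smooth in that unit's own $d$ covariates. We impose no smoothness on how the traits combine.

Our main result is that the number $M$ of clusters needed is governed by the index
$$\Gamma_s=\underbrace{m}_{\text{heterogeneity}}+\underbrace{\Lambda_s}_{\text{homophily}}+\underbrace{\log(1/\underline p)}_{\text{overlap}} .$$
If either treatments or outcomes have the trait structure, a mean potential outcome can be estimated with error $e^{C\Gamma_s}M^{-1/2}$ (Theorem 1). If covariates are nondegenerate and $\log M$ is small relative to $\Gamma_s$, no estimator attains a polynomial rate, even when both have the structure (Theorem 2). We also obtain asymptotic normality, with the variance of the augmented inverse propensity weighted (AIPW) score, when both have the structure and a version of the index is $o(\log M)$ (Theorem 3).

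The entropy $\Lambda_s$ measures how much the covariate composition varies across clusters. With $n_j$ units of type $j$, Proposition 1 gives:

| Covariates within a cluster | $m+\Lambda_s$ |
|---|---|
| independent, with the same laws in every cluster | $m$ |
| independent given a Lipschitz cluster effect of fixed dimension | $O(m+\log n)$ |
| arbitrarily dependent | $\asymp\sum_j n_j^{d/(2s+d)}$ |

Without exchangeability, $m=n$, and exponentially many clusters are needed even under perfect knowledge of the covariate law. With boundedly many types and a fixed overlap bound, the three rows require a bounded, a polynomial and a stretched exponential number of clusters.

**Related Works.** Semiparametric theory under partial interference treats cluster size as bounded and relies on parametric models, sieves, or assumed convergence rates for the nuisance functions (Tchetgen Tchetgen and VanderWeele, 2012; Qu et al., 2021; Park and Kang, 2022). Other work assumes that known summaries capture confounding (Forastiere et al., 2021; Arkhangelsky and Imbens, 2024). Leung and Loupos (2022) avoid summaries by assuming that interference decays with network distance, which gives no reduction inside a fully connected cluster. Recent minimax theory for interference concerns experiments (Kandiros et al., 2026; Karwa and Airoldi, 2026). We know of no earlier matching bounds on the number of clusters needed for nonparametric adjustment as cluster size grows.

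The closest technical work is Han and Niles-Weed (2024) on permutation mixtures. The first half of our Lemma 2 adapts their argument for bounding permanents. They also bound the capacity of a noisy permutation channel by an entropy index of the Yang and Barron (1999) form, as $\Lambda_s$ is. Their channel is fixed, whereas we need a bound that holds simultaneously over unknown channels and interaction mechanisms. Lemma 3 uses a counting argument familiar from the approximation of symmetric functions (Weimar, 2012; Bachmayr et al., 2021).

Our estimator adapts the balancing weights of Hirshberg and Wager (2021), with a quadratic offset as in Liang et al. (2015). Benkeser et al. (2017) and Bonvini et al. (2024) correct the AIPW bias when only one nuisance function is well estimated, under different assumptions. Our lower bound uses the idea of correlated random nuisance functions from Robins and Ritov (1997).

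Section 2 gives the model and Section 3 the estimator. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Model Setup

### 2.1 General Assumptions

We observe $M$ i.i.d. clusters and write the cluster index $c$ only when needed. Unit $k\in\{1,\dots,n\}$ has covariates $X_k\in\mathcal X=[0,1]^d$ and treatment $Z_k\in\{0,1\}$. The units are partitioned into known types $\mathcal I_1,\dots,\mathcal I_m$ of sizes $n_1,\dots,n_m$, and $j(k)$ is the type of unit $k$. A function of the $n$ units is **symmetric** if it is invariant under permutations within each type.

We follow one focal unit, unit 1, and take $\mathcal I_1=\{1\}$. Separating a unit from its type raises $m$ by at most one. Let $\mathbf G$ list the numbers of treated units in the other types. Under conditional exchangeability, the focal unit has potential outcomes $Y(z,\mathbf g)\in[0,1]$, and we observe $Y=Y(Z_1,\mathbf G)$. Fix an exposure $(z,\mathbf g)$ and define
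$$A=\mathbf 1\{Z_1=z,\mathbf G=\mathbf g\},\qquad p(\mathbf x)=P(A=1\mid \mathbf X=\mathbf x),\qquad \mu(\mathbf x)=\mathbb E[Y(z,\mathbf g)\mid\mathbf X=\mathbf x].$$

**Assumption 1** (Unconfoundedness and Overlap). $Y(z,\mathbf g)\perp\mathbf Z\mid\mathbf X$. The functions $p$ and $\mu$ are defined on all of $\mathcal X^n$, with $0\le\mu\le1$ and $\underline p\le p\le1$ for a known $\underline p\in(0,1/4]$.

### 2.2 Private Traits

For $t>d/2$, let $\kappa_t$ be the stationary kernel with spectral density proportional to $(1+|\omega|^2)^{-t}$, scaled so that $\kappa_t(x,x)=1$. Its reproducing kernel Hilbert space on $\mathcal X$ is the Sobolev space $H^t$. We write $\|f\|_t$ for the norm, so $\sup|f|\le\|f\|_t$, and we put
$$|f|_t=\inf_{a\in\mathbb R}\|f-a\|_t .$$

Fix $s>d/2$ and $L\ge1$. A **channel** is a Markov kernel $K$ that draws a trait $U$, in any measurable space, from a covariate value $x$. We call it **smooth** if, for every bounded measurable $\varphi$, the function $K\varphi(x)=\mathbb E[\varphi(U)\mid X=x]$ belongs to $H^s$ and
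$$|K\varphi|_s^2\le L^2\inf_{x}\operatorname{Var}\big(\varphi(U)\mid X=x\big). \tag{1}$$
Thus the dependence of any feature of the trait on covariates is smooth relative to its idiosyncratic noise.

A function $F$ on $\mathcal X^n$ is **trait-generated** if
$$F(\mathbf x)=\int h(u_1,\dots,u_n)\prod_{k=1}^nK_{j(k)}(du_k\mid x_k)$$
for some smooth channels $K_1,\dots,K_m$ and some symmetric measurable $h$ with $|h|\le L$.

**Assumption 2** (Private Traits). At least one of $p$ and $\mu$ is trait-generated.

The traits are unobserved, and the channels and $h$ are unknown. If $K$ has densities $q(u\mid x)$, Cauchy–Schwarz shows that (1) holds whenever
$$\int\big\|q(u\mid\cdot)/q(u\mid x_0)\big\|_s^2\,K(du\mid x_0)\le L^2\qquad\text{for all }x_0 .$$
Since $H^s$ is an algebra, this covers $U=b(X)+\varepsilon$ with $b\in H^s$ and standard normal $\varepsilon$, for an $L$ depending on $\|b\|_s$.

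For example, let villagers adopt a treatment when their utility $U_k$, plus a village shock, plus an increasing function of the numbers of adopters of each type, is positive (Granovetter, 1978). Take the shock to be independent of covariates and traits, and select the least equilibrium. Then $p$ is trait-generated, although one small change in a trait can set off a cascade. The same holds if adoption spreads on an unobserved network drawn symmetrically from the traits.

### 2.3 Homophily

A **composition** is a tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_m)$ of probability measures on $\mathcal X$. Let $\mathcal N$ be any nonempty set of compositions.

**Assumption 3** (Homophily). There is a latent variable $W$ given which $X_1,\dots,X_n$ are independent. If $\nu_j^W$ is the average of their conditional laws over $\mathcal I_j$, then $\boldsymbol\nu^W\in\mathcal N$.

This is no restriction when $\mathcal N$ contains all compositions, because one may take $W=\mathbf X$. For $d/2<t\le s$, define
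$$\|\nu-\nu'\|_{-t}=\sup_{\|f\|_t\le1}\int f\,d(\nu-\nu'),\qquad \rho_t(\boldsymbol\nu,\boldsymbol\nu')^2=\sum_{j=1}^m n_j\|\nu_j-\nu_j'\|_{-t}^2 .$$
Let $J_t(r)$ be the least number of closed $\rho_t$-balls of radius $r$, centered at compositions, that cover $\mathcal N$. The **homophily entropy** and the **complexity index** are
$$\Lambda_t=\inf_{r>0}\{r^2+\log J_t(r)\},\qquad \Gamma_t=m+\Lambda_t+\log(1/\underline p).$$
Informally, $e^{\Lambda_s}$ counts the kinds of clusters that can be told apart from their members' traits.

## 3 Treatment Effect Estimation under Private Traits

### 3.1 Estimands

Our estimand and its AIPW score are
$$\psi=\mathbb E[Y(z,\mathbf g)]=\mathbb E[\mu(\mathbf X)],\qquad \phi=\mu(\mathbf X)+\frac{A\{Y-\mu(\mathbf X)\}}{p(\mathbf X)} .$$
The average direct and spillover effects of Qu et al. (2021) are averages, over focal units, of differences of two such quantities. Our upper bounds hold in mean absolute value. They therefore extend to these effects with a factor of two, provided the assumptions hold for each focal unit and exposure involved.

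### 3.2 Estimators

For a probability measure $\nu$ on $\mathcal X$, give $H^s$ the equivalent Hilbert norm
$$\|f\|_{s,\nu}^2=\int f^2d\nu+L^{-2}|f|_s^2 .$$
For a composition $\boldsymbol\nu$, let $\|\cdot\|_{s,\boldsymbol\nu}$ be the Hilbert tensor product norm on functions of $n$ units whose $k$-th factor is $\|\cdot\|_{s,\nu_{j(k)}}$. Define
$$\mathcal F=\{F\text{ symmetric}:\ 0\le F\le1,\ \ \|F\|_{s,\boldsymbol\nu}\le L\text{ for every composition }\boldsymbol\nu\}.$$
This class is convex and compact in the supremum norm. By Lemma 1 below, it contains every trait-generated function with values in $[0,1]$.

Take $M=3N$, discarding at most two clusters. Split the clusters into three equal folds, with sample averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

**Step 1: Fit the two models.** Let $\tilde p$ minimize $\mathbb P_1(A-F)^2$ over $F\in\mathcal F$ with $F\ge\underline p$. Let $\tilde\mu$ minimize $\mathbb P_1A(Y-F)^2$ over $\mathcal F$. Index the propensity model by $i=1$ and the outcome model by $i=2$, and set
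$$\begin{aligned}
&\tilde f_1=\tilde p,&&D_1=1,&&R_1=A-\tilde p,&&Q_1=R_2/\tilde p^2,\\
&\tilde f_2=\tilde\mu,&&D_2=A,&&R_2=A(Y-\tilde\mu),&&Q_2=R_1/\tilde p .
\end{aligned}$$

**Step 2: Estimate the bias under each model.** For weights $\omega\in\mathbb R^N$ on fold 3, define the imbalance
$$\Delta_i(\omega)=\sup_{f\in\mathcal F-\tilde f_i}\Big\{\big|\mathbb P_2[Q_if]-\mathbb P_3[\omega D_if]\big|-\underline p^{-2}\,\mathbb P_1f^2\Big\}\ \ge0 .$$
Let $\hat\omega_i$ minimize $\Delta_i(\omega)+(\mathbb P_3\omega^2/N)^{1/2}$. Let $\hat b_i$ be $\mathbb P_3[\hat\omega_iR_i]$ clipped to $[-\Delta_i(0),\Delta_i(0)]$.

**Step 3: Correct the AIPW estimator.** Let $\hat b=\hat b_i$ for the index $i$ with the larger $\Delta_i(0)$, and compute
$$\mathbb P_2\tilde\phi-\hat b,\qquad\text{where }\tilde\phi=\tilde\mu+R_2/\tilde p .$$
The estimator $\hat\psi$ averages this quantity over the three cyclic rotations of the folds.

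All minimizers exist, and we choose them measurably. The estimator uses $s$, $L$, $\underline p$ and the types. It does not use $\mathcal N$, and it is not told which model is trait-generated.

## 4 Main Results

Constants $c,C>0$ may change from line to line. They depend only on $s,d,L$, and on $t,\epsilon,v$ where these appear. They never depend on $M$, $n$, $m$, $\mathcal N$ or $\underline p$.

**Theorem 1** (Doubly Robust Upper Bound). *Under Assumptions 1–3,*
$$\mathbb E|\hat\psi-\psi|\le\frac{e^{C(m+\Lambda_s)}}{\underline p^{4}\sqrt M}.$$

The function that is not trait-generated may be any measurable function allowed by Assumption 1. The proof rests on a bound for the Rademacher complexity of $\mathcal F$ in which $n$ does not appear. Noise damps interactions among $k$ units geometrically in $k$. Without symmetry there are $\binom nk$ such interactions, which overwhelms the damping. Symmetry merges them, and the remaining sum converges.

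The next result shows that each term of $\Gamma_s$ is necessary, for every nondegenerate set $\mathcal N$. Let $\mathcal R_M$ be the minimax mean absolute error for $\psi$ over all distributions satisfying Assumptions 1–3.

**Theorem 2** (Minimax Lower Bound). *Suppose that $\mathcal N$ contains a composition under which the first covariate has variance at least $v>0$ in every type. For every $\epsilon\in(0,1/2]$ there are $c,C>0$ such that, for $M\ge2$,*
$$\Gamma_s\ge C\log M\quad\Longrightarrow\quad\mathcal R_M\ge cM^{-\epsilon}.$$
*The bound also holds over the submodel in which both $p$ and $\mu$ are trait-generated.*

**Corollary 1** (Number of Clusters). *Fix $s,d,L,v$. Let the type sizes, $m$, $\mathcal N$ and $\underline p$ vary with $M\to\infty$, subject to the condition of Theorem 2. Then*
$$\mathcal R_M=\begin{cases}M^{-1/2+o(1)}&\text{if }\ \Gamma_s/\log M\to0,\\[2pt] M^{-o(1)}&\text{if }\ \Gamma_s/\log M\to\infty .\end{cases}$$

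For inference we evaluate the index at any smoothness below $s$.

**Theorem 3** (Asymptotic Normality). *Suppose that Assumptions 1 and 3 hold and that both $p$ and $\mu$ are trait-generated. For every $t\in(d/2,s)$ there are $a,C>0$ such that*
$$\mathbb E\Big|\hat\psi-\frac1M\sum_{c=1}^M\phi_c\Big|\le e^{C\Gamma_t}M^{-1/2-a}.$$
*If $\Gamma_t=o(\log M)$ and $V=\operatorname{Var}(\phi)\ge M^{-o(1)}$, then*
$$\sqrt{M/V}\,(\hat\psi-\psi)\overset{d}{\to}\mathrm N(0,1).$$
*The same holds with $V$ replaced by the sample variance of the cross-fitted scores $\tilde\phi_c$.*

In this regime, estimating the two functions of $nd$ covariates costs nothing to first order. The index is explicit in the leading cases.

**Proposition 1** (Homophily Entropy). *Let $d/2<t\le s$.*

1. *If $\mathcal N$ is finite, then $\Lambda_t\le\log|\mathcal N|$.*
2. *Suppose $\mathcal N=\{\boldsymbol\nu^w:w\in[0,1]^q\}$ and each $w\mapsto\nu_j^w$ is $B$-Lipschitz in total variation. Then $\Lambda_t\le\frac q2\log n+C_{q,B}$.*
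3. *If $\mathcal N$ contains all compositions, then $m+\Lambda_t\asymp\sum_jn_j^{d/(2t+d)}$.*

**Remark 1** (Smoothness Alone). Suppose only that $p$ and $\mu$ are symmetric and $s$-Hölder in their $nd$ arguments. Confine the covariates to a box on which the units are strictly ordered by their first covariate, so that symmetry imposes nothing. The lower bound of Robins et al. (2009) then gives the rate $M^{-4s/(4s+nd)}$ when $nd>4s$. A condition on $s/d$ alone, as in Assumption 7 of Qu et al. (2021), therefore cannot give a uniform parametric rate for all $n$ without further structure.

**Remark 2** (Overlap). In a large cluster most exposures are rare, so $\underline p$ usually depends on $n$. Our results allow this. When $p$ is trait-generated, strict overlap can also be dropped, at the cost of a slower rate.

Fix $y\in(0,1/4]$. Independently with probability $y$, overwrite a cluster's $(A,Y)$ by $(1,0)$. The new propensity $p'=y+(1-y)p$ is trait-generated and at least $\max(y,p)$. The new outcome regression is $\mu-y\mu/p'$. Applying Theorem 1 to the modified data gives
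$$\mathbb E|\hat\psi-\psi|\le e^{C(m+\Lambda_s)}y^{-4}M^{-1/2}+y\,\mathbb E[1/p(\mathbf X)].$$

## 5 Concluding Remarks

When covariates act through smooth, noisy private traits, conditional exchangeability does for confounders what it does for treatments. The exponential cost in the number of neighbors becomes an exponential cost in the number of types. Homophily adds its entropy, and limited overlap adds $\log(1/\underline p)$. Contagion among treatments adds nothing beyond its effect on overlap.

Our upper and lower bounds match up to constant factors in $\log M$, and we have not identified these constants. The estimator solves convex programs with infinitely many constraints, and we leave an efficient implementation open.

## Appendix A: Additional Results

### A.1 Notation and Sobolev Spaces

Write $\kappa\preceq\kappa'$ if $\kappa'-\kappa$ is a positive semidefinite kernel. Then every function in the space of $\kappa$ lies in the space of $\kappa'$, with no larger norm (Aronszajn, 1950). We use three standard facts, for $d/2<t\le s$.

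* **(S1)** $\kappa_t^2\preceq C\kappa_t$, and hence $\|fg\|_t\le C\|f\|_t\|g\|_t$. Indeed, the spectral density $w$ satisfies $(w*w)(\omega)\le2w(\omega/2)\le Cw(\omega)$.
* **(S2)** For $t<s$, the $l$-th singular value of the embedding $H^s\to H^t$ is at most $Cl^{-(s-t)/d}$ (Edmunds and Triebel, 1996, Section 3.3).
* **(S3)** The probability measures on $\mathcal X$ have $\|\cdot\|_{-t}$-entropy at most $Cr^{-d/t}$ at radius $r$. The unit ball of $H^t$ satisfies this bound in the supremum norm (Birman and Solomyak, 1967). Polynomial entropy bounds pass from an operator on a Hilbert space to its adjoint (Tomczak-Jaegermann, 1987).

Put $\tau_s=L^{-2}$. For $t<s$, choose a constant $\tau_t>0$ with $\tau_t|f|_t^2\le\tau_s|f|_s^2/2$ for all $f\in H^s$. Define
$$\|f\|_{t,\nu}^2=\int f^2d\nu+\tau_t|f|_t^2 .$$
Write $f=f_0+g$, where $f_0=\int f\,d\nu$. Since $g$ has mean zero and is uniformly within $|g|_t$ of a constant,
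$$\|f\|_{t,\nu}^2=f_0^2+\int g^2d\nu+\tau_t|g|_t^2,\qquad\int g^2d\nu\le|g|_t^2,\qquad\sup|g|\le2|g|_t,\qquad\|g\|_t\le C|g|_t. \tag{2}$$
In particular, $\|\cdot\|_{t,\nu}$ and $\|\cdot\|_t$ are equivalent, uniformly in $\nu$. Let $k_{t,\nu}$ be the reproducing kernel for $\|\cdot\|_{t,\nu}$. By (2), $k_{t,\nu}(x,x)\le1+4/\tau_t$.

Let $\mathcal S_{t,\boldsymbol\nu}$ be the symmetric subspace of the corresponding $n$-fold tensor product, with norm $\|\cdot\|_{t,\boldsymbol\nu}$. Averaging the product kernel over permutations gives its reproducing kernel:
$$\mathcal K_{t,\boldsymbol\nu}(\mathbf x,\mathbf y)=\prod_{j=1}^m\frac1{n_j!}\operatorname{perm}\big[k_{t,\nu_j}(x_k,y_l)\big]_{k,l\in\mathcal I_j}.$$

### A.2 Complexity of the Class $\mathcal F$

**Lemma 1.** *Every trait-generated $F$ with values in $[0,1]$ belongs to $\mathcal F$.*

*Proof.* Let $K$ be a smooth channel, and let $\nu K$ be the law of $U$ when $X\sim\nu$. For bounded $\varphi$, (1) gives
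$$\int\varphi^2d(\nu K)=\int(K\varphi)^2d\nu+\int\operatorname{Var}(\varphi(U)\mid X=x)\,d\nu(x)\ge\|K\varphi\|_{s,\nu}^2 .$$
So $K$ extends to a contraction from $L^2(\nu K)$ to $(H^s,\|\cdot\|_{s,\nu})$. Evaluation at $x$ is continuous on the latter space, so $K(\cdot\mid x)$ has a density in $L^2(\nu K)$.

The tensor product of these $n$ contractions is a contraction. Its value on $h$ at $\mathbf x$ is the inner product of $h$ with the product of the densities, which is $F(\mathbf x)$. Hence $\|F\|_{s,\boldsymbol\nu}\le L$ for every $\boldsymbol\nu$. Finally, $F$ is symmetric because $h$ is symmetric and units of one type share a channel. ∎

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent, and let $\nu_j'$ be the average of their laws over $\mathcal I_j$. For every composition $\boldsymbol\nu$ and every $t\in(d/2,s]$,*
$$\mathbb E\,\mathcal K_{t,\boldsymbol\nu}(\mathbf X,\mathbf X)\le\exp\{C(m+\rho_t(\boldsymbol\nu,\boldsymbol\nu')^2)\}.$$

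*Proof.* The expectation factors over types. It suffices to treat one type of size $n$, with measures $\nu,\nu'$, and to prove the bound $\exp\{C(1+nD^2)\}$, where $D=\|\nu-\nu'\|_{-t}$. Write $\tau=\tau_t$.

*Reduction to eigenvalues.* On $(H^t,\|\cdot\|_{t,\nu})$, the quadratic form $\int f^2d\nu'$ has trace $\int k_{t,\nu}(x,x)\,d\nu'\le1+4/\tau$. Let $e_0,e_1,\dots$ be an orthonormal eigenbasis, with eigenvalues $\lambda_0\ge\lambda_1\ge\dots\ge0$. Put $G=\sum_lw_le_l$, where the $w_l$ are independent standard complex Gaussians. Wick's formula gives
$$\operatorname{perm}[k_{t,\nu}(x_k,x_l)]=\mathbb E_w\prod_k|G(x_k)|^2 .$$
By independence of the $X_k$ and the arithmetic–geometric mean inequality,
$$\mathbb E\,\mathcal K(\mathbf X,\mathbf X)\le\frac1{n!}\mathbb E_w\Big(\int|G|^2d\nu'\Big)^n=\frac1{n!}\mathbb E_w\Big(\sum_l\lambda_l|w_l|^2\Big)^n=\sum_{a_0+a_1+\dots=n}\ \prod_l\lambda_l^{a_l}. \tag{3}$$
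The last equality uses $\mathbb E|w_l|^{2a}=a!$. To justify these steps, truncate $G$ to finitely many terms and apply Fatou's lemma.

*The eigenvalues.* Write $f=f_0+g$ as in (2). Then $|\int g\,d\nu'|\le D|g|_t$. By (S1) and (2), there is a constant $C_1$ with $\int g^2d\nu'\le\int g^2d\nu+C_1D|g|_t^2$.

Suppose first that $C_1D\le\tau/4$. Since $2|f_0|D|g|_t\le4f_0^2D^2/\tau+\tau|g|_t^2/4$,
$$\int f^2d\nu'\le\Big(1+\frac{4D^2}\tau\Big)f_0^2+\int g^2d\nu+\frac\tau2|g|_t^2\le\Big(1+\frac{4D^2}\tau\Big)f_0^2+\varrho\,\|g\|_{t,\nu}^2,$$
where $\varrho=(1+\tau/2)/(1+\tau)<1$. The second inequality uses $\int g^2d\nu\le|g|_t^2$. By the min–max principle, $\lambda_0\le1+4D^2/\tau$ and $\lambda_1\le\varrho$. So (3) is at most
$$(1+4D^2/\tau)^n\prod_{l\ge1}\frac1{1-\lambda_l}\le\exp\Big\{\frac{4nD^2}\tau+\frac{1+4/\tau}{1-\varrho}\Big\}.$$

If instead $C_1D>\tau/4$, then (3) is at most $(\sum_l\lambda_l)^n\le(1+4/\tau)^n\le e^{CnD^2}$. ∎

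**Lemma 3.** *Let $d/2<t<s$ and $\beta=1+d/(s-t)$. For every $\boldsymbol\nu$ and $\varepsilon>0$ there is a subspace $\mathcal V\subset\mathcal S_{s,\boldsymbol\nu}$ of dimension at most $e^{Cm}\varepsilon^{-2\beta}$ with the following property. Every $f\in\mathcal S_{s,\boldsymbol\nu}$ is within $\varepsilon\|f\|_{s,\boldsymbol\nu}$ of $\mathcal V$ in the norm $\|\cdot\|_{t,\boldsymbol\nu}$.*

*Proof.* Consider the identity map from $(H^s,\|\cdot\|_{s,\nu_j})$ to $(H^t,\|\cdot\|_{t,\nu_j})$. Constants are orthogonal to $\nu_j$-centered functions in both spaces, and they have singular value 1. Denote the other singular values by $\sigma_{j,l}$, $l\ge1$. By (2) and the choice of $\tau_t$,
$$\sigma_{j,l}^2\le\frac{1+\tau_s/2}{1+\tau_s}<1 .$$
By (S2) and the uniform equivalence of norms, $\sigma_{j,l}\le Cl^{-(s-t)/d}$.

Symmetrized products of singular functions form a singular basis for $\mathcal S_{s,\boldsymbol\nu}\to\mathcal S_{t,\boldsymbol\nu}$. The singular values are $\prod_{j}\prod_{l\ge1}\sigma_{j,l}^{a_{j,l}}$, with exactly one for each array of nonnegative integers satisfying $\sum_la_{j,l}\le n_j$ for all $j$. The sum of their $2\beta$-th powers is at most
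$$\prod_{j=1}^m\prod_{l\ge1}(1-\sigma_{j,l}^{2\beta})^{-1}\le e^{Cm}.$$
At most $e^{Cm}\varepsilon^{-2\beta}$ of them exceed $\varepsilon$. Let $\mathcal V$ be the span of the corresponding singular functions. ∎

Let $\mathcal G=\mathcal F-\mathcal F$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $\mathbf X$. With independent uniform signs $\varsigma_c$, define
$$\mathfrak R(r)^2=\mathbb E\sup_{f\in\mathcal G,\ \|f\|\le r}\Big|\frac1N\sum_{c=1}^N\varsigma_cf(\mathbf X_c)\Big|^2 .$$

**Proposition 2** (Rademacher Complexity). *Under Assumption 3, for all $r>0$,*
$$\mathfrak R(r)\le e^{C(m+\Lambda_s)}N^{-1/2}.$$
*For $t\in(d/2,s)$ and $\alpha=1/(1+\beta)\le1/2$, we also have $\mathfrak R(r)\le e^{C(m+\Lambda_t)}r^\alpha N^{-1/2}$.*

*Proof.* Let $t\in(d/2,s]$. Choose $r_0$ with $r_0^2+\log J_t(r_0)\le\Lambda_t+1$, and take a corresponding cover of $\mathcal N$. Assign each cluster to the first ball that contains its composition $\boldsymbol\nu^W$. By the triangle inequality, it suffices to bound the contribution of one ball and multiply by $e^{\Lambda_t+1}$.

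Fix a ball with center $\boldsymbol\nu$. Let $B_c$ indicate that cluster $c$ is assigned to it, and let $P_B$ be the measure $P(\mathbf X\in\cdot\,,B=1)$. Applying Lemma 2 conditionally on $W$ gives
$$T:=\int\mathcal K_{t,\boldsymbol\nu}(\mathbf x,\mathbf x)\,dP_B\le e^{C(m+\Lambda_t)}.$$

If $t<s$, take $\mathcal V$ from Lemma 3. If $t=s$, take $\mathcal V=\{0\}$ and $\varepsilon=1$. In both cases, every $f\in\mathcal G$ is an element of $\mathcal V$ plus a function $u$ with $\|u\|_{t,\boldsymbol\nu}\le2L\varepsilon$. Let $\Pi$ be the $L^2(P_B)$ projection onto $\mathcal V$. Then $f=\Pi f+(I-\Pi)u$ outside a $P_B$-null set that does not depend on $f$.

Expand $\Pi f$ in an $L^2(P_B)$-orthonormal basis of $\mathcal V$. Cauchy–Schwarz gives
$$\mathbb E\sup_{\|f\|\le r}\Big|\sum_c\varsigma_cB_c\,\Pi f(\mathbf X_c)\Big|^2\le Nr^2\dim\mathcal V .$$
Expand $u$ in an orthonormal basis $(E_l)$ of $\mathcal S_{t,\boldsymbol\nu}$. Since $\sum_lE_l(\mathbf x)^2=\mathcal K_{t,\boldsymbol\nu}(\mathbf x,\mathbf x)$, Cauchy–Schwarz gives
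$$\mathbb E\sup_u\Big|\sum_c\varsigma_cB_c\,(I-\Pi)u(\mathbf X_c)\Big|^2\le4L^2\varepsilon^2N\sum_l\|(I-\Pi)E_l\|_{L^2(P_B)}^2\le4L^2\varepsilon^2NT .$$

This proves the first claim. For $t<s$ it gives $\mathfrak R(r)\le e^{C(m+\Lambda_t)}(r\varepsilon^{-\beta}+\varepsilon)N^{-1/2}$. Take $\varepsilon=r^\alpha$. ∎

### A.3 Expansion of the Estimator

Write $f_1=p$, $f_2=\mu$ and $e_i=f_i-\tilde f_i$.

**Proposition 3.** *Suppose that Assumption 1 holds and that $f_i\in\mathcal F$ for some $i$. Let $\delta>0$ satisfy $\mathfrak R(r)\le\delta^{3/2}r^{1/2}$ for all $r\ge\delta$. Then $\mathbb E\|e_i\|^2\le C\delta^2/\underline p^2$ and*
$$\mathbb E\Big|\hat\psi-\frac1M\sum_c\phi_c\Big|\le\frac{C\delta^2}{\underline p^4}+\frac{C\,\mathbb E(\|e_1\|+\|e_2\|)}{\underline p^2\sqrt M}. \tag{4}$$

*Proof.* It suffices to compare $\mathbb P_2\tilde\phi-\hat b$ with $\mathbb P_2\phi$ for one rotation. Let $P$ denote expectation over a new cluster $O$, with fold 1 held fixed. Put $\lambda=\underline p^{-2}$ and $e=e_i\in\mathcal G$, and let $i'$ be the other index.

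**Step 1: A uniform deviation bound.** Let $\zeta(o,y)$ be 2-Lipschitz in $y\in[-1,1]$, with $\zeta(o,0)=0$. For folds $l=2,3$, it may depend on fold 1. We claim that
$$\mathbb E\sup_{f\in\mathcal G}\Big\{\big|(\mathbb P_l-P)\zeta(O,f(\mathbf X))\big|-\tfrac14\underline p\,\|f\|^2\Big\}\le C\delta^2/\underline p . \tag{5}$$
Let $\Xi(r)$ be the supremum of the absolute deviation over $f\in\mathcal G$ with $\|f\|\le r$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb E\,\Xi(r)^2\le64\,\mathfrak R(r)^2$. The supremum in (5) is at most
$$\Xi(\delta)+\sum_{k\ge0}\big(\Xi(2^{k+1}\delta)-\underline p\,4^{k-1}\delta^2\big)_+ .$$
Because $(x-y)_+\le x^2/(4y)$, its expectation is at most $8\delta^2+256\,\delta^2/\underline p$. This proves (5).

Below, $S$ denotes a sum of boundedly many suprema of the form in (5), so $S\ge0$ and $\mathbb ES\le C\delta^2/\underline p$. Taking $\zeta=y^2$ gives
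$$\tfrac34\|f\|^2-S\le\mathbb P_1f^2\le2\|f\|^2+S\qquad\text{for all }f\in\mathcal G. \tag{6}$$

**Step 2: The fitted model.** Let $\varepsilon=R_i-D_ie$. It equals $A-p$ or $A(Y-\mu)$, so it is bounded by 1 and centered given $(\mathbf X,D_i)$. The least squares property gives $\mathbb P_1[D_ie^2]\le2|\mathbb P_1[\varepsilon e]|$. Apply (5) to both sides and use $P[D_ie^2]\ge\underline p\|e\|^2$. This gives $\underline p\|e\|^2/2\le S$. With (6),
$$\mathbb E\|e\|^2+\mathbb E\,\mathbb P_1e^2\le C\delta^2/\underline p^2 . \tag{7}$$

**Step 3: The bias.** Let $b=P\tilde\phi-\psi=P[e_1e_2/\tilde p]$. Then
$$\mathbb P_2\tilde\phi-\hat b-\mathbb P_2\phi=(\mathbb P_2-P)(\tilde\phi-\phi)+(b-\hat b).$$
Since $|\tilde\phi-\phi|\le\lambda(|e_1|+|e_2|)$, the first term obeys the bound in (4).

We have $\mathbb E[Q_1\mid\mathbf X]=pe_2/\tilde p^2$ and $\mathbb E[Q_2\mid\mathbf X]=e_1/\tilde p$. Hence
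$$P[Q_1e_1]=b+P[e_1^2e_2/\tilde p^2],\qquad P[Q_2e_2]=b .$$
Put $b'=\mathbb P_2[Q_ie]$. As $|Q_1|,|Q_2|\le\lambda$,
$$\mathbb E|b'-b|\le\lambda\,\mathbb E\|e\|^2+\lambda N^{-1/2}\,\mathbb E\|e\| .$$
It remains to bound $\mathbb E|\hat b-b'|$.

**Step 4: The weights.** Let $\omega^*=\mathbb E[Q_i\mid\mathbf X]/\mathbb E[D_i\mid\mathbf X]$. Then $|\omega^*|\le\lambda|e_{i'}|\le\lambda$, and $P[Q_if]=P[\omega^*D_if]$ for all $f$. By (5),
$$\big|\mathbb P_2[Q_if]-\mathbb P_3[\omega^*D_if]\big|\le\lambda\big(\tfrac12\|f\|^2+S\big)\qquad\text{for all }f\in\mathcal G .$$
So (6) gives $\Delta_i(\omega^*)\le\lambda S$.

Because $e\in\mathcal F-\tilde f_i$,
$$\big|\mathbb P_3[\hat\omega_iR_i]-b'\big|\le\Delta_i(\hat\omega_i)+\lambda\mathbb P_1e^2+\big|\mathbb P_3[\hat\omega_i\varepsilon]\big| .$$
The weights depend on fold 3 only through $(\mathbf X_c,D_{i,c})$. Given these variables and the other folds, the last term has mean at most $(\mathbb P_3\hat\omega_i^2/N)^{1/2}$. Comparing the objective at $\hat\omega_i$ with its value at $\omega^*$ gives
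$$\mathbb E\big|\mathbb P_3[\hat\omega_iR_i]-b'\big|\le\lambda\,\mathbb E\big[S+N^{-1/2}\|e_{i'}\|+\mathbb P_1e^2\big]. \tag{8}$$

**Step 5: Clipping and selection.** By the definition of the imbalance, $|b'|\le\Delta_i(0)+\lambda\mathbb P_1e^2$. If index $i$ is selected, it follows that
$$|\hat b-b'|\le\big|\mathbb P_3[\hat\omega_iR_i]-b'\big|+\lambda\mathbb P_1e^2 .$$
If index $i'$ is selected, then $\Delta_i(0)\le\Delta_{i'}(0)$, and so
$$|\hat b-b'|\le2\Delta_{i'}(0)+\lambda\mathbb P_1e^2 .$$
Since $|\mathbb E[Q_{i'}\mid\mathbf X]|\le\lambda|e|$, every $f\in\mathcal G$ satisfies
$$|\mathbb P_2[Q_{i'}f]|\le\lambda\big(\|e\|\|f\|+\tfrac14\|f\|^2+S\big)\le\lambda\big(\|e\|^2+\tfrac12\|f\|^2+S\big).$$
We have $\mathcal F-\tilde f_{i'}\subset\mathcal G$ whether or not $f_{i'}\in\mathcal F$. So (6) gives $\Delta_{i'}(0)\le\lambda(\|e\|^2+S)$. Adding the bounds for the two cases and using (7) and (8) proves (4). ∎

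## Appendix B: Proofs

### B.1 Proof of Theorem 1

By Lemma 1, $p\in\mathcal F$ or $\mu\in\mathcal F$. By the first bound of Proposition 2, Proposition 3 applies with $\delta^2=e^{C(m+\Lambda_s)}N^{-1/2}$. In (4), use $\|e_1\|,\|e_2\|\le1$. The scores $\phi_c$ are i.i.d. with mean $\psi$ and $|\phi_c|\le2/\underline p$, so their average has mean absolute error at most $2/(\underline p\sqrt M)$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

**A smooth channel.** Let $(\chi_l)_{l\ge1}$ be an orthonormal basis of $(H^s,\|\cdot\|_s)$, with $\chi_1$ proportional to the first covariate. The vector $\chi(x)$ has unit norm in $\ell^2$. For a small $\eta>0$, let $U$ be the sequence $(\eta\chi_l(X))_{l\ge1}$ plus independent standard normal noise in each coordinate. Let $U'$ be a second copy, independent of $U$ given $X$. We claim that the channel $x\mapsto(U,U')$ is smooth.

Fix $x_0$, and let $q_x$ be the likelihood ratio of the channel at $x$ to the channel at $x_0$. The Gaussian shift formula gives
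$$\mathbb E_{x_0}[(q_x-1)(q_y-1)]=e^{2\eta^2\kappa^\circ(x,y)}-1,\qquad\kappa^\circ(x,y)=\langle\chi(x)-\chi(x_0),\chi(y)-\chi(x_0)\rangle .$$
Constants belong to $H^s$, so $\kappa^\circ\preceq2\kappa_s+2\preceq C\kappa_s$. By (S1) and the Schur product theorem, $(\kappa^\circ)^l\preceq C^l\kappa_s$ for all $l\ge1$. Thus $e^{2\eta^2\kappa^\circ}-1\preceq\kappa_s$ for small $\eta$, uniformly in $x_0$.

For bounded $\varphi$,
$$K\varphi(x)-K\varphi(x_0)=\mathbb E_{x_0}\big[(\varphi-K\varphi(x_0))(q_x-1)\big].$$
This function of $x$ has norm at most $\operatorname{Var}(\varphi\mid X=x_0)^{1/2}$ in the space of the kernel $e^{2\eta^2\kappa^\circ}-1$, and hence in $H^s$. This proves (1).

Write $\mathbf U,\mathbf U'$ for the two copies of the traits of one cluster, and $\mathbf U''$ for one copy from an independent cluster.

**Lemma 4.** *Fix a covariate law satisfying Assumption 3. Let $\mathbf a$ be a symmetric function of the traits, with values in a Euclidean unit ball, whose values have nonnegative inner products. Suppose that, for some $\gamma,\vartheta>0$,*
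$$\mathbb E\langle\mathbf a(\mathbf U),\mathbf a(\mathbf U')\rangle\ge\gamma,\qquad\mathbb E\langle\mathbf a(\mathbf U),\mathbf a(\mathbf U'')\rangle^2\le\vartheta^2,\qquad\vartheta\le\frac{\min(1/M,\gamma^2)}{320}.$$
*Then the minimax risk is at least $\gamma/(64\pi)$ over the submodel in which both $p$ and $\mu$ are trait-generated.*

*Proof.* **The alternatives.** For a vector $\xi$ and independent standard normal $\varepsilon,\varepsilon'$, define in each cluster
$$V=\langle\xi,\mathbf a(\mathbf U)\rangle+(2-|\mathbf a(\mathbf U)|^2)^{1/2}\varepsilon,\qquad V'=\langle\xi,\mathbf a(\mathbf U')\rangle+(2-|\mathbf a(\mathbf U')|^2)^{1/2}\varepsilon' .$$
Draw $A$ as a Bernoulli variable with mean $\frac14+\frac12\mathbf 1\{V>0\}$. Draw $\mathbf Z$ uniformly among the vectors that give this value of $A$. Set $Y(z,\mathbf g)=\mathbf 1\{V'>0\}$, and set all other potential outcomes of all units to zero.

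For fixed $\xi$, call this distribution $P_\xi$. It satisfies Assumption 1, because $V$ and $V'$ are independent given $\mathbf X$ and $p\ge1/4$. Both $p$ and $\mu$ are trait-generated. Its estimand is $\psi(\xi)=P(V'>0\mid\xi)$.

Now let $\xi$ be standard normal. Two centered Gaussians with correlation $r$ are both positive with probability $\frac14+\arcsin(r)/(2\pi)$. Therefore $\mathbb E\psi(\xi)=1/2$ and
$$\operatorname{Var}\psi(\xi)=\frac1{2\pi}\mathbb E\arcsin\frac{\langle\mathbf a(\mathbf U),\mathbf a(\mathbf U'')\rangle}2\le\frac\vartheta8 .$$
By Chebyshev's inequality, $\psi(\xi)\le\frac12+\frac\gamma{8\pi}$ with probability at least $3/4$.

**The null.** Let $P_0$ be the law of one observed cluster when $\xi$ is redrawn for every cluster. Under $P_0$, we have $P(A=1\mid\mathbf X)=1/2$ and
$$\mathbb E[Y\mid A=1,\mathbf X]=\mu_0(\mathbf X):=\frac12+\frac1{2\pi}\mathbb E\Big[\arcsin\frac{\langle\mathbf a(\mathbf U),\mathbf a(\mathbf U')\rangle}2\ \Big|\ \mathbf X\Big].$$
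Thus $P_0$ is also the observed law of an unconfounded model with $p\equiv1/2$ and $\mu=\mu_0$. Both functions are trait-generated. The estimand of this model is at least $\frac12+\frac\gamma{4\pi}$.

**Their distance.** Condition on all covariates and traits. Under the mixture $\bar P=\mathbb E_\xi P_\xi^{\otimes M}$, the vector $(V_c,V_c')_{c\le M}$ is centered Gaussian with some covariance $\Sigma\succeq I$. When $\xi$ is redrawn for every cluster, its covariance is the block diagonal part $\Sigma_0\succeq I$. The two Kullback–Leibler divergences between these Gaussians sum to
$$\tfrac12\big\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma^{-1/2}\big\|_F^2\le\tfrac12\|\Sigma-\Sigma_0\|_F^2 .$$
The right side has expectation at most $2M^2\vartheta^2$. Data processing and Pinsker's inequality give $\mathrm{TV}(\bar P,P_0^{\otimes M})\le M\vartheta\le1/4$.

Compare any estimator with the threshold $\frac12+\frac{3\gamma}{16\pi}$. Its probabilities of an error of at least $\gamma/(16\pi)$, under the null and under the mixture, sum to at least $1-\frac14-\frac14$. One of them is at least $1/4$, which proves the lemma. ∎

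If $\Gamma_s\ge C\log M$, one of its three terms is at least $(C/3)\log M$. We treat each in turn, taking $C$ large.

**Case 1: Many types.** Let the covariates be independent, with the laws $\nu_j$ from the hypothesis of the theorem. Define
$$S_j=n_j^{-1/2}\sum_{k\in\mathcal I_j}\Big(\chi_1(X_k)-\int\chi_1d\nu_j\Big),\qquad T_j=n_j^{-1/2}\sum_{k\in\mathcal I_j}\Big(U_{k,1}-\eta\int\chi_1d\nu_j\Big).$$
Then $T_j$ is $\eta S_j$ plus an independent standard normal. The variables $\alpha_j=(\sin T_j-\mathbb E\sin T_j)/2$ are independent, centered and bounded by 1. Write $\alpha_j'$ and $\alpha_j''$ for their values at $\mathbf U'$ and $\mathbf U''$. Since $\mathbb E[\sin T_j\mid\mathbf X]=e^{-1/2}\sin(\eta S_j)$,
$$\mathbb E[\alpha_j\alpha_j']=\operatorname{Var}\{\sin(\eta S_j)\}/(4e).$$

We have $\operatorname{Var}S_j\ge cv$, $\mathbb ES_j^4\le C$ and $|\sin y-y|\le y^2$. So the standard deviation of $\sin(\eta S_j)$ is at least $\eta\sqrt{cv}-C\eta^2$. Fixing $\eta$ small enough gives $\mathbb E[\alpha_j\alpha_j']\ge\gamma_0$ for a constant $\gamma_0\in(0,1)$.

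Let $k$ be the least positive even integer with $\gamma_0^k\le M^{-\epsilon}$. Then $k\le C\log M$ and $\gamma_0^k\ge\gamma_0^2M^{-\epsilon}$. Take $\mathbf a=(\boldsymbol\alpha/\sqrt m)^{\otimes k}$. Its inner products are even powers, so they are nonnegative. Jensen's inequality gives
$$\mathbb E(\langle\boldsymbol\alpha,\boldsymbol\alpha'\rangle/m)^k\ge\gamma:=\gamma_0^k .$$
The inner product $\langle\boldsymbol\alpha,\boldsymbol\alpha''\rangle$ is a sum of $m$ independent centered terms in $[-1,1]$. Its even moments are at most those of a sum of $m$ uniform signs, and hence at most those of $\mathrm N(0,m)$. Therefore
$$\mathbb E(\langle\boldsymbol\alpha,\boldsymbol\alpha''\rangle/m)^{2k}\le\vartheta^2:=(2k/m)^k .$$

When $m$ is a large enough multiple of $\log M$, we have $m\ge800\,k\gamma_0^{-2/\epsilon}$. Then
$$\vartheta\le\gamma_0^{k/\epsilon}/400\le\min(1/M,\gamma^2)/400 .$$
Lemma 4 gives a risk of at least $\gamma_0^2M^{-\epsilon}/(64\pi)$.

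**Case 2: Strong homophily.** Put $r^2=\Lambda_s/2$. By the definition of $\Lambda_s$, $J_s(r)\ge e^{\Lambda_s/2}$. A maximal $r$-separated subset of $\mathcal N$ is an $r$-cover. So when $\Lambda_s$ is a large enough multiple of $\log M$, the set $\mathcal N$ contains $J=3(1280M)^2$ compositions $\boldsymbol\nu^1,\dots,\boldsymbol\nu^J$ at pairwise distance greater than $r$.

Let $W$ be uniform on $\{1,\dots,J\}$. Given $W$, draw the covariates independently, with $X_k\sim\nu^W_{j(k)}$. Define
$$\mathbf T=\Big(\frac1{\eta\sqrt{n_j}}\sum_{k\in\mathcal I_j}U_k\Big)_{j\le m},\qquad\theta^w=\Big(\sqrt{n_j}\int\chi\,d\nu_j^w\Big)_{j\le m}\in(\ell^2)^m .$$
Then $|\theta^w-\theta^{w'}|=\rho_s(\boldsymbol\nu^w,\boldsymbol\nu^{w'})>r$ for $w\ne w'$.

For a fixed unit vector $u\in(\ell^2)^m$, the series $\langle u,\mathbf T\rangle$ converges almost surely. Given $W=w$, it has mean $\langle u,\theta^w\rangle$ and is sub-Gaussian with variance proxy $1+\eta^{-2}$. Indeed, the noise contributes $\eta^{-2}$, and Hoeffding's lemma bounds the contribution of the covariates by 1, because $|\chi(x)|=1$.

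Say that $w$ *beats* $w'$ if
$$\big\langle\theta^w-\theta^{w'},\ \mathbf T-(\theta^w+\theta^{w'})/2\big\rangle>0 .$$
At most one index beats all the others. Let $\mathbf a\in\mathbb R^J$ be the standard basis vector of that index, or zero if there is none. It is a symmetric function of $\mathbf U$. It differs from the basis vector of $W$ with probability at most
$$J\exp\{-r^2/(8(1+\eta^{-2}))\}\le1/J ,$$
again because $\Lambda_s$ is a large multiple of $\log M$. Hence
$$\mathbb E\langle\mathbf a(\mathbf U),\mathbf a(\mathbf U')\rangle\ge1-2/J,\qquad\mathbb E\langle\mathbf a(\mathbf U),\mathbf a(\mathbf U'')\rangle^2\le3/J .$$
Lemma 4 applies with $\gamma=1/2$ and $\vartheta=1/(1280M)$. The risk is at least $1/(128\pi)$.

**Case 3: Poor overlap.** If $\log(1/\underline p)\ge2\log M$, then $M\underline p\le1/2$. Take $p\equiv\underline p$. Compare $Y(z,\mathbf g)\equiv0$ with $Y(z,\mathbf g)\equiv1$, all other potential outcomes being zero. With probability at least $1/2$, no cluster has $A=1$, and the data agree under the two models. The risk is at least $1/4$.

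This proves Theorem 2. Corollary 1 follows from Theorems 1 and 2 and the bound $\mathcal R_M\ge cM^{-1/2}$. The last bound holds because the model with constant $p$ and $\mu$ contains the estimation of a Bernoulli mean from at most $M$ draws. ∎

### B.3 Proof of Theorem 3

By the second bound of Proposition 2, Proposition 3 applies with $\delta^{2-\alpha}=e^{C(m+\Lambda_t)}N^{-1/2}$. Indeed, for $r\ge\delta$,
$$\mathfrak R(r)\le\delta^2(r/\delta)^\alpha\le\delta^{3/2}r^{1/2}.$$
Thus $\delta^2\le e^{C\Gamma_t}M^{-1/2-a}$, where $a=1/(2-\alpha)-1/2\in(0,1/6]$. Both $p$ and $\mu$ lie in $\mathcal F$, so $\mathbb E\|e_i\|^2\le e^{C\Gamma_t}M^{-1/2}$ for $i=1,2$. Substituting in (4) proves the first claim.

If $\Gamma_t=o(\log M)$ and $V\ge M^{-o(1)}$, the remainder is $o_P(\sqrt{V/M})$. Also $|\phi|/\sqrt V\le M^{o(1)}$. So Lyapunov's theorem gives the normal limit, and Chebyshev's inequality shows that the sample variance of the $\phi_c$ is $V(1+o_P(1))$. Finally,
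$$\mathbb E(\tilde\phi-\phi)^2\le2\underline p^{-4}\,\mathbb E(\|e_1\|^2+\|e_2\|^2)\le M^{-1/2+o(1)}=o(V),$$
so the same is true of the sample variance of the $\tilde\phi_c$. ∎

### B.4 Proof of Proposition 1

For part 1, let $r\to0$. For part 2, $\rho_t(\boldsymbol\nu^w,\boldsymbol\nu^{w'})\le2B\sqrt n\,|w-w'|$, so $J_t(1)\le C_{q,B}\,n^{q/2}$.

For the upper bound in part 3, use (S3) to cover the measures of type $j$ at radius $n_j^{-t/(2t+d)}$. For the product cover, both $r^2$ and the logarithm of its size are at most $C\sum_jn_j^{d/(2t+d)}$. This sum is also at least $m$.

For the lower bound, divide $\mathcal X$ into $k_j=\lceil n_j^{1/(2t+d)}\rceil^d$ equal cubes for type $j$. In each cube, let one bit decide whether $\nu_j$ puts mass $1/k_j$ at the center or at a corner. Suppose that two bit strings differ in $h_j$ cubes. Let $f$ be a suitably signed sum of rescaled smooth bumps, supported in the interiors of these cubes and of height one at their centers. Then
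$$\int f\,d(\nu_j-\nu_j')=h_j/k_j,\qquad\|f\|_t^2\le Ch_jk_j^{2t/d-1}.$$
The norm bound follows by scaling for integer orders and by interpolation otherwise. Hence
$$n_j\|\nu_j-\nu_j'\|_{-t}^2\ge c\,n_jh_jk_j^{-2t/d-1}\ge c\,h_j .$$

Put $k=\sum_jk_j$. If $k\ge8$, the Varshamov–Gilbert bound gives at least $2^{k/8}$ strings at pairwise Hamming distance at least $k/8$. Their compositions are at squared $\rho_t$-distance at least $ck$. So every $r$ satisfies $r^2\ge ck/4$ or $J_t(r)\ge2^{k/8}$, and $\Lambda_t\ge ck$. If $k<8$, then $m\ge k/8$. In both cases,
$$m+\Lambda_t\ge ck\ge c\sum_jn_j^{d/(2t+d)}. \qquad∎$$
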